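\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{assumption}[thrm]{Assumption}
\newtheorem{dfntn}[thrm]{Definition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{Sharp Discrete-Time Approximation Rates for Risk-Averse Control of Diffusions with Unbounded Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the loss caused by piecewise-constant controls when the risk of a controlled diffusion is measured by a convex $g$-evaluation, and an additive part of the volatility is chosen from an unbounded cone at quadratic cost. We construct a four-dimensional system with smooth data in which a risk-neutral controller loses nothing, while under the coherent driver $\kappa|z|$ the loss is of order $\Delta^{1/4}$, where $\Delta$ is the uniform time step. Under the driver $|z|+|z|^p$, $1<p<2$, it is of order $\Delta^{(2-p)/(6-2p)}$, and under a nearly quadratic driver it is logarithmic. We prove matching upper bounds at the initial time for all problems of this form whose other data are bounded, Lipschitz in the state, and, like the driver, $1/2$-H\"older in time. In this class, the order $1/6$ of Ruszczy\'nski and Yao can be raised to $1/4$, and no further, for coherent risk measures. For drivers of growth $|z|^p$, $1\le p<2$, the order $1/6$ is valid exactly when $p\le 3/2$.
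\end{abstract}

\section{Introduction}

Coherent measures of risk were axiomatized by Artzner \emph{et al.} \cite{AP}, and convex ones by F\"ollmer and Schied \cite{FS}, among others. On a Brownian filtration their time-consistent versions are described by Peng's $g$-evaluations \cite{Peng}, that is, by backward stochastic differential equations (BSDE); see \cite{BE,CHMP,DPR}. A convex driver $g$ gives a coherent measure if it is positively homogeneous, and the entropic measure if it is a multiple of $|z|^2$. We shall consider the coherent case and the growth rates between these two.

Many numerical methods of stochastic control begin by freezing the control on intervals of length $\Delta$. For expected costs and Lipschitz data, Krylov \cite{Kry} bounded the resulting loss by a multiple of $\Delta^{1/6}$. Barles and Jakobsen \cite{BJ} gave an analytic approach, and Jakobsen, Picarelli and Reisinger \cite{JPR} obtained $\Delta^{1/4}$, the best published general bound that we know. Ruszczy\'nski and Yao \cite{RY} took up the question for coherent $g$-evaluations and stated the bound $\Delta^{1/6}$. In all these works the volatility is bounded. Unbounded control sets are admitted by Reisinger, Stockinger and Zhang \cite{RSZ}, who reach the order $1/2$ for linear--convex problems with uncontrolled volatility. B\'en\'ezet, Nefzaoui-Blanchard and Pulido \cite{BNP} analyze control truncation and piecewise-constant policies for the particular problem of quantile hedging.

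We determine the exact worst-case accuracy when a volatility control from a closed cone, paid for quadratically, is added to the model of \cite{RY}. If the driver grows like $|z|^p$, with $1\le p<2$, and the data satisfy Assumptions \ref{a:g} and \ref{a:data}, the accuracy is
\[
\Delta^{\frac{2-p}{6-2p}}.
\]
More general subquadratic drivers are covered as well. One system with smooth data gives all the lower bounds, and it has no discretization error if $g\equiv0$. For $p>1$ the rate is strictly worse than that of every risk-neutral problem in the class. We are not aware of an earlier example with smooth data and a finite horizon in which the order is below $1/2$. The example needs a control set that is unbounded or grows as $\Delta\to0$. We make no claim of optimality for a fixed compact control set, although there our upper bound improves the order of \cite{RY} to $1/4$.

The mechanism is the following. Spending one unit of variance at volatility $M$ takes time $M^{-2}$, and so it incurs a risk premium of order $M^{p-2}$. A risk-averse controller therefore wants to act fast. With frozen controls, however, the state moves in steps of size $M\sqrt{\Delta}$, and in our system this leaves a tracking error of the same size, as in discrete hedging \cite{BKL}. The rate balances these two losses.

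The upper bound follows Krylov's plan of turning the discrete value function into a smooth approximate subsolution, with two changes. First, we mollify an exponential of the value function. The linear mollification in \cite{RY} relies on an $L^2$-bound $\|\varGamma-1\|\le N\Delta$ for the one-step dual densities (Corollary 2.10 there). For a constant drift $\gamma$ this norm equals $(e^{|\gamma|^2\Delta}-1)^{1/2}$, so that bound is not available. Secondly, our steps are as large as the mollification radius, and a Taylor expansion of the transition operator is too crude. We invert this operator exactly on the mollifier instead.

In \S\ref{s:found} we collect the facts on $g$-evaluations that we need, and in \S\ref{s:problem} we formulate the problem. The example and the lower bound are in \S\ref{s:example}. In \S\ref{s:layer} we construct the mollifier and analyze the value function near the horizon. The mollification is carried out in \S\ref{s:moll}, and \S\ref{s:acc} contains the matching upper bound. As in \cite{RY}, we write $\Delta=h^2$.

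\section{Foundations}\label{s:found}

\subsection{Drivers of Subquadratic Growth}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, with its augmented filtration $\{\mathcal F_t\}$, and let $\Eb_t=\Eb[\,\cdot\,|\mathcal F_t]$. We use $|\cdot|$ for the Euclidean and Frobenius norms, $\Dc$ for derivatives in the state variable, and $\varXi$ for a standard normal vector in $\Rb^d$. A constant $K\ge1$ is fixed.

\begin{dfntn}
A \emph{growth profile} is a continuous nonincreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(r)=1/r$ for $r\le1$, $\omega(r)\to0$ as $r\to\infty$, and $r\omega(r)$ is nondecreasing. For $h\in(0,1]$ we define $M=M_h\ge1$ and $\eps=\eps_h$ by
\[
\eps=hM=\omega(M).
\]
\end{dfntn}

These numbers are unique, $\eps_h\to0$ as $h\to0$, and
\begin{equation}\label{scales}
1/M\le\eps\le1,\qquad h\le\eps^2.
\end{equation}
If $\omega(r)=r^{p-2}$ for $r\ge1$, where $1\le p<2$, then $M_h=h^{-1/(3-p)}$ and $\eps_h=h^{(2-p)/(3-p)}$. If $\omega(r)=1/(1+\ln r)$ for $r\ge1$, then $\eps_h\sim1/\ln(1/h)$.

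\begin{assumption}\label{a:g}
The driver $g:[0,T]\times\Rb^d\to\Rb$ is convex in $z$, $g(t,0)=0$, and
\begin{gather*}
|g(t,z)-g(t,z')|\le Kr\omega(r)|z-z'|\quad\text{whenever } |z|,|z'|\le r,\\
|g(t,z)-g(s,z)|\le K|t-s|^{1/2}(1+|z|^2).
\end{gather*}
\end{assumption}

Lipschitz drivers, including the coherent ones and $g\equiv0$, correspond to $\omega(r)=1/r$. The subgradients of $g(t,\cdot)$ at $0$ are bounded by $K$. Reading $|z|^2\omega(|z|)$ as $0$ at $z=0$, we thus have, for every $r>0$,
\begin{equation}\label{g-bounds}
g(t,z)\ge-K|z|,\qquad |g(t,z)|\le K|z|^2\omega(|z|)\le K\omega(r)\big(r^2+|z|^2\big).
\end{equation}

\subsection{$g$-Evaluations of Bounded Costs}

We recall standard facts on quadratic BSDE; see Kobylanski \cite{Kob} and \cite{BE,HIM}. For bounded $\mathcal F_r$-measurable $\xi$, the equation
\[
-\dd Y_s=g(s,Z_s)\dd s-Z_s\dd W_s,\qquad Y_r=\xi,
\]
has a unique solution with bounded $Y$, and we put $\rho^g_{t,r}[\xi]=Y_t$. The integral $\int Z\dd W$ is a BMO martingale. The quadratic variation of a continuous BMO martingale has all moments, and its stochastic exponential is a true martingale \cite{Kaz}. The operators $\rho^g_{t,r}$ are monotone and time consistent, have the local and translation properties, and are continuous under bounded convergence in probability.

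We use the comparison theorem in this form. If $\bar Y$ and $\bar Z$ are bounded, $-\dd\bar Y_s=\bar g_s\dd s-\bar Z_s\dd W_s$, $\bar g_s\ge g(s,\bar Z_s)$, and $\bar Y_r\ge\xi$, then $\bar Y_t\ge\rho^g_{t,r}[\xi]$. The same holds with all three inequalities reversed. We also use Khas'minskii's inequality: for a progressively measurable process $l\ge0$,
\begin{equation}\label{Khas}
\Eb_t\int_t^Tl_s\dd s\le a\ \text{ for all } t
\quad\Longrightarrow\quad
\Eb_t\exp\Big(\frac1{2a}\int_t^Tl_s\dd s\Big)\le2\ \text{ for all } t.
\end{equation}

\begin{lmm}\label{l:entropic}
Let $a\in\Rb$, $\lambda>0$, and $z\in\Rb^d$ be such that $g(s,z')\le a+\frac\lambda2|z'-z|^2$ for all $s\in[t,r]$ and $z'\in\Rb^d$. Then for bounded $\mathcal F_r$-measurable $\xi$,
\[
\rho^g_{t,r}[\xi]\le a(r-t)+\frac1\lambda\ln\Eb_t\exp\big(\lambda[\xi-z\cdot(W_r-W_t)]\big).
\]
\end{lmm}
\begin{proof}
By the BSDE,
\[
\lambda\big[\xi-z\cdot(W_r-W_t)-Y_t+a(r-t)\big]\ge\lambda\int_t^r(Z_s-z)\dd W_s-\frac{\lambda^2}2\int_t^r|Z_s-z|^2\dd s.
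\]
The exponential of the right hand side has conditional mean one.
\end{proof}

\section{The Control Problem with Unbounded Volatility}\label{s:problem}

\subsection{Problem Formulation}

The control has two components, $u=(\alpha,v)\in U=A\times\varLambda$. Here $A$ is a nonempty compact subset of a Euclidean space, and $\varLambda\subset\Rb^{n\times d}$ is a closed cone containing $0$, not necessarily convex. The set $\Uc$ consists of all bounded progressively measurable $U$-valued processes; the bound may depend on the process. With $\varSigma(t,x,u)=\sigma(t,x,u)+v$, the state and the cost are
\begin{gather}
\dd X_s=b(s,X_s,u_s)\dd s+\varSigma(s,X_s,u_s)\dd W_s,\qquad X_0=x,\label{sde}\\
\xi=\int_0^T\big[c(s,X_s,u_s)+|v_s|^2\big]\dd s+\varPhi(X_T).\notag
\end{gather}

\begin{assumption}\label{a:data}
The functions $b,\sigma,c,\varPhi$ are continuous, $|\sigma|,|c|,|\varPhi|\le K$, and $|b|\le K(1+|v|)$. If $f$ is any of them, then
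\[
|f(t,x,u)-f(s,y,u)|\le K\big(|x-y|+|t-s|^{1/2}\big).
\]
\end{assumption}

For $\varLambda=\{0\}$ we recover the systems of \cite{RY}. The risk $Y_s$ of the cost remaining after time $s$ solves
\begin{equation}\label{bsde}
-\dd Y_s=\big[c(s,X_s,u_s)+|v_s|^2+g(s,Z_s)\big]\dd s-Z_s\dd W_s,\qquad Y_T=\varPhi(X_T).
\end{equation}

Let $h^2=T/J\le1$ with an integer $J$, and let $t_i=ih^2$. We denote by $\Uc_h$ the set of controls in $\Uc$ that are constant on each $[t_i,t_{i+1})$, and we define
\[
V^u(x)=\rho^g_{0,T}[\xi],\qquad V(x)=\inf_{u\in\Uc}V^u(x),\qquad V_h(x)=\inf_{u\in\Uc_h}V^u(x).
\]
The letter $N$ denotes constants that may change from line to line. Unless we say otherwise, they depend only on $(K,T,n,d,\omega)$.

\subsection{Dynamic Programming for Piecewise-Constant Policies}

For bounded continuous $\phi$ and $u\in U$, let $X$ start from $x$ at time $t_i$ under the constant control $u$, and put
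\[
\Tc_i^u\phi(x)=\rho^g_{t_i,t_{i+1}}\Big[\int_{t_i}^{t_{i+1}}c(s,X_s,u)\dd s+h^2|v|^2+\phi(X_{t_{i+1}})\Big],
\qquad \Tc_i\phi=\inf_{u\in U}\Tc_i^u\phi.
\]
The value $\Tc_i^u\phi(x)$ is deterministic and continuous in $(x,u)$. Comparison with $v=0$ restricts the infimum to the compact set where $h^2|v|^2\le2(K+\sup|\phi|)$. Hence $\Tc_i\phi$ is continuous and has a bounded Borel minimizer. The usual backward induction, based on monotonicity and time consistency, shows that $\Tc_{i,j}\phi:=\Tc_i\cdots\Tc_{j-1}\phi$ is the least risk attainable by piecewise-constant controls on $[t_i,t_j]$ with the final cost $\phi$. It is attained by the feedback formed from these minimizers. The operators $\Tc_{i,j}$ are nonexpansive in the supremum norm. We write
\[
f_i=\Tc_{i,J}\varPhi,\qquad\text{so that } f_0=V_h.
\]
The next proof uses the linearization technique for quadratic BSDE, as in \cite{HIM}.

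\begin{lmm}\label{l:stab}
If $|\phi|\le K$ and $\phi$ is $K$-Lipschitz, then for $0\le i\le j\le j+k\le J$,
\[
\big|\Tc_{i,j}\phi(x)-\Tc_{i+k,j+k}\phi(x')\big|\le N\big(|x-x'|+\sqrt{t_k}\big).
\]
In particular, the functions $f_i$ have a common Lipschitz constant $L\ge1$ depending only on $(K,T,n,d,\omega)$.
\end{lmm}
\begin{proof}
We shift both problems to $[0,S]$, where $S=t_j-t_i$, and drive them by the same Brownian motion. Let $u$ be the control process generated by the optimal feedback of either problem, with the solution $(X,Y,Z)$. We apply the same process in the other problem, and mark its data and solution by primes. It suffices to bound $|Y_0-Y_0'|$.

At the grid points $|Y|\le K(1+T)$, and $h^2|v|^2\le N$. Hence $|Y|\le N_0$ at all times, for a constant $N_0$. By \eqref{bsde} and \eqref{g-bounds}, the drift of $(N_0+1-Y)^2$ is at least $2|v|^2+|Z|^2-N(1+|Z|)$. Therefore
\begin{equation}\label{bmo}
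\Eb_t\int_t^S\big(|v_s|^2+|Z_s|^2\big)\dd s\le N,\qquad t\in[0,S].
\end{equation}
We apply Lemma \ref{l:entropic} with $z=0$ and $\lambda=2K\omega(r)$, where $r$ is a large constant. By \eqref{g-bounds}, \eqref{Khas}, and \eqref{bmo}, it gives $Y'\le N$. Since also $Y'\ge-K(1+T)$, estimate \eqref{bmo} holds for $Z'$ too.

We can write $g(s,Z_s)-g(s,Z_s')=\gamma_s\cdot(Z_s-Z_s')$, where
\[
|\gamma_s|^2\le K^2\omega(r)^2\big(r^2+|Z_s|^2+|Z_s'|^2\big)\quad\text{for every } r>0.
\]
Taking $r$ large and using \eqref{Khas}, we get $\Eb\exp(6\int_0^S|\gamma_s|^2\dd s)\le N$. By the Cauchy--Schwarz inequality, the stochastic exponential $\varGamma$ of $\int_0^S\gamma\dd W$ satisfies $\Eb\varGamma^2\le N$. Girsanov's theorem gives
\begin{multline*}
Y_0-Y_0'=\Eb\Big[\varGamma\Big(\phi(X_S)-\phi(X_S')\\
+\int_0^S\big[c(s,X_s,u_s)-c'(s,X_s',u_s)+(g-g')(s,Z_s')\big]\dd s\Big)\Big].
\end{multline*}
The additive term $v$ cancels in $X-X'$, and so $\Eb\sup_s|X_s-X_s'|^2\le N(|x-x'|^2+t_k)$. Moreover, $|(g-g')(s,Z_s')|\le K\sqrt{t_k}(1+|Z_s'|^2)$, and $\Eb(\int_0^S|Z_s'|^2\dd s)^2\le N$ by \eqref{Khas}. The Cauchy--Schwarz inequality completes the proof.
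\end{proof}

\section{The Example and the Lower Bound}\label{s:example}

In this section $n=d=4$ and $T=1$. We split $W=(W',W'')$ into two planar Brownian motions, and write $x'=(x_1,x_2)$ and $\bar x=(x_1,x_2,x_3)$. We fix a smooth compactly supported function $\chi:\Rb^3\to\Rb^2$ such that
\[
\chi(\bar x)=\big(x_3-x_1x_2,\;1-|x'|^2\big)\quad\text{for } |\bar x|\le4.
\]
The control is $(a,\eta)\in\Rb\times\Rb^2$, the initial state is $0$, and
\begin{equation}\label{example}
\dd X_t'=a_t\dd W_t',\qquad \dd X_t^3=\eta_t\cdot\dd W_t',\qquad \dd X_t^4=\cos(X_t^4)\,\chi(\bar X_t)\cdot\dd W_t''.
\end{equation}
This is \eqref{sde} with a singleton $A$, with $b=0$, and with a three-dimensional linear space $\varLambda$, on which $|v|^2=2a^2+|\eta|^2$. The process $\cos X^4$ solves a linear equation with bounded coefficients and stays positive. Hence $|X^4|<\pi/2$.

We take $c=0$. Let $\varPsi(\bar x)=25x_1-|\bar x|^2$, and let $\varPhi(x)=\varPhi_1(\bar x)+\varPhi_2(x_4)$, where $\varPhi_1$ and $\varPhi_2$ are smooth and constant outside compact sets, and
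\begin{gather*}
\varPhi_2(x_4)=x_4\ \text{ for } |x_4|\le2,\qquad \varPhi_1(\bar x)=\varPsi(\bar x)\ \text{ for } |\bar x|\le2,\\
\varPhi_1(\bar x)\ge\varPsi(\bar x)+(|\bar x|-3)_+\ \text{ for all } \bar x.
\end{gather*}
The last right hand side is bounded above, so $\varPhi_1$ is obtained by joining $\varPsi$ to a large constant across $2\le|\bar x|\le3$. Assumption \ref{a:data} holds for a sufficiently large $K$. By It\^o's formula, the cost of any control is
\begin{equation}\label{decomp}
\xi=\int_0^1\zeta_t\dd W_t+R,\qquad R=(\varPhi_1-\varPsi)(\bar X_1)\ge(|\bar X_1|-3)_+,
\end{equation}
where $\zeta=(\zeta',\zeta'')$ and
\[
\zeta'=a\big((25,0)-2X'\big)-2X^3\eta,\qquad \zeta''=\cos(X^4)\chi(\bar X).
\]
To switch off the exposure $\zeta''$, the controller must bring $X'$ to the unit circle while $X^3$ tracks $X^1X^2$. The tracking error satisfies
\[
\dd\big(X_t^3-X_t^1X_t^2\big)=\beta_t\cdot\dd W_t',\qquad \beta=\eta-a\,(X^2,X^1).
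\]
If $|\bar X|\le4$, then $2|X'|\le8$ and $2|X^3||X'|\le16$. Expressing $\eta$ through $\beta$ in $\zeta'$, we obtain
\begin{equation}\label{exposure}
|a|\le|\zeta'|+8|\beta|\qquad\text{whenever } |\bar X|\le4.
\end{equation}

\begin{lmm}\label{l:value}
If $g\equiv0$, then $V_h(0)=V(0)=0$ for all $h$. If $g\ge0$ satisfies Assumption \ref{a:g}, then $V(0)=0$. More precisely, if $500K\omega(r)\le1$, then some control with $|v|\le2r$ has $V^u(0)\le500K\omega(r)$.
\end{lmm}
\begin{proof}
For $g\ge0$ we have $V^u(0)\ge\Eb\xi\ge0$ by \eqref{decomp}. If $g\equiv0$, the zero control gives equality.

Now let $\delta=500K\omega(r)\le1$, so that $r\ge1$. Take $a=r$ until $X'$ hits the unit circle and $a=0$ afterwards, and let $\eta=a\,(X^2,X^1)$. Then $|v|\le2r$, $X^3=X^1X^2$, $|\bar X|\le2$, and $R=0$. The bounded process
\[
\bar Y_t=\int_0^t|v_s|^2\dd s+\varPsi(\bar X_t)+X_t^4+\delta\big(1-|X_t'|^2\big)
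\]
satisfies $\bar Y_1\ge\xi$ and $-\dd\bar Y=2\delta a^2\dd t-\bar Z\dd W$, with $\bar Z=\zeta-2\delta a\,(X',0)$. Before the hitting time, $|\bar Z|\le31r$, and thus $g(t,\bar Z)\le961Kr^2\omega(r)\le2\delta a^2$. After it, $\bar Z=0$. The comparison theorem gives $V^u(0)\le\bar Y_0=\delta$. Finally, we let $r\to\infty$.
\end{proof}

We shall need the following elementary estimate. If $\mathcal M$ is a continuous square integrable martingale on $[0,s]$ under a probability measure $\Qb$, $\mathcal M_0$ is constant, and $\Eb^{\Qb}|\mathcal M_s|\le\delta$, then
\begin{equation}\label{weak}
\Qb\big(\langle\mathcal M\rangle_s>8000\,\delta^2\big)\le1/10.
\end{equation}
Indeed, $|\mathcal M|$ reaches $20\delta$ with probability at most $1/20$, and the expected quadratic variation up to that time is at most $400\delta^2$.

\begin{thrm}\label{t:lower}
Suppose $g$ satisfies Assumption \ref{a:g} and $g(t,z)\ge\kappa|z|^2\omega(|z|)$ with some $\kappa>0$. Then a constant $c_0>0$, depending only on $\kappa$, exists such that in the problem above
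\[
V_h(0)-V(0)\ge c_0\,\eps_h\qquad\text{for all } h^2=1/J,\ J\ge3.
\]
\end{thrm}
\begin{proof}
In this proof $N$ depends only on $\kappa$ and on the fixed function $\chi$. Let $\delta=c_0\eps$ with $c_0\le1$, and suppose that $V^u(0)\le\delta$ for some $u\in\Uc_h$. In four steps we derive a contradiction for small $c_0$. By Lemma \ref{l:value}, this is sufficient.

\emph{Step 1: A change of measure.} Let $\gamma=(0,\frac\kappa2\zeta''/|\zeta''|)$, with $\gamma=0$ where $\zeta''=0$. Let $\Qb$ be the Girsanov measure under which $W^{\Qb}=W-\int\gamma\dd t$ is a Brownian motion. Note that $W'$ remains a Brownian motion under $\Qb$. With $Z$ from \eqref{bsde}, we have
\[
\xi=V^u(0)-\int_0^1g(t,Z_t)\dd t+\int_0^1Z_t\dd W_t.
\]
We compare this with \eqref{decomp} and use $|\gamma\cdot Z|\le\frac\kappa2|Z|^2\omega(|Z|)$. The square integrable $\Qb$-martingale $\mathcal M_t=\delta+\int_0^t(Z-\zeta)\dd W^{\Qb}$ then satisfies
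\begin{equation}\label{master}
\begin{aligned}
\mathcal M_1&\ge R+\int_0^1\big[g(t,Z_t)-\gamma_t\cdot Z_t+\gamma_t\cdot\zeta_t\big]\dd t\\
&\ge(|\bar X_1|-3)_++\frac\kappa2\int_0^1\big[|Z_t|^2\omega(|Z_t|)+|\zeta_t''|\big]\dd t.
\end{aligned}
\end{equation}
Consequently $\Eb^{\Qb}|\mathcal M_1|=\delta$, and the last expression has $\Qb$-mean at most $\delta$.

\emph{Step 2: The state reaches the circle and tracks accurately.} Let $\tau$ be the first time at which $|\bar X|=4$ or $|X^4|=1$, with $\tau=\infty$ if there is none. The process $(|\bar X|-3)_+$ is a $\Qb$-submartingale. The process $X^4$ has the $\Qb$-drift $\frac\kappa2|\zeta''|$, and its quadratic variation is at most $N\int|\zeta''|\dd t$. By \eqref{master} and the inequalities of Doob and Markov, $\Qb(\tau\le1)\le N\delta$. Since $\cos X^4\ge\cos1$ before $\tau$, it follows that
\[
\int_0^1\Eb^{\Qb}\big|\chi(\bar X_{t\wedge\tau})\big|\dd t\le N\delta.
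\]
We choose $s_1\in[0,\frac13]$ and $s_2\in[\frac23,1]$ at which the integrand is at most $N\delta$, and a grid point $t_k\in[s_1,s_2]$.

The second component of $\chi$ shows that $|X_{s_1}'|\ge\frac12$ with probability at least $1-N\delta$. Stopping $X'$ when $\int a^2\dd t$ reaches $1/100$, and using Chebyshev's inequality, we get
\[
\Qb\Big(|X_{s_1}'|\ge\tfrac12,\ \int_0^{s_1}a_t^2\dd t<\tfrac1{100}\Big)\le\tfrac8{100}.
\]
The first component of $\chi(\bar X_{t\wedge\tau})$ is the martingale $\int_0^{t\wedge\tau}\beta\cdot\dd W'$. We apply \eqref{weak} to it on $[0,s_2]$, and to $\mathcal M$ on $[0,1]$. We also apply Markov's inequality to \eqref{master}, with exceptional probability $1/10$. If $c_0$ is small, we obtain an event $\varOmega_0$ with $\Qb(\varOmega_0)\ge\frac12$, on which $\tau>1$ and
\begin{equation}\label{event}
\begin{gathered}
\int_0^{t_k}a_t^2\dd t\ge\frac1{100},\qquad \int_0^{t_k}|Z_t|^2\omega(|Z_t|)\dd t\le N\delta,\\
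\int_0^{t_k}\big(|Z_t-\zeta_t|^2+|\beta_t|^2\big)\dd t\le N\delta^2.
\end{gathered}
\end{equation}

\emph{Step 3: Little variance is spent slowly.} On $\varOmega_0$, at the times when $|a|\le M$, inequality \eqref{exposure} gives
\[
|a|\le\min(|Z|,M)+|Z-\zeta|+8|\beta|.
\]
By the definition of a growth profile, $\eps\min(r,M)^2\le r^2\omega(r)$ for all $r>0$. Hence, on $\varOmega_0$,
\[
\int_0^{t_k}a_t^2\,\mathbf 1_{\{|a_t|\le M\}}\dd t\le N\big(\delta/\eps+\delta^2\big)\le Nc_0.
\]
Let $a_i$ be the value of $a$ on $[t_i,t_{i+1})$, and let $l_i=h^2a_i^2\,\mathbf 1_{\{|a_i|>M\}}$. For small $c_0$ we conclude that $\sum_{i<k}l_i\ge1/200$ on $\varOmega_0$.

\emph{Step 4: Little variance is spent quickly.} On $[t_i,t_{i+1})$ both controls are frozen, and therefore
\[
\beta_t=\beta_{t_i}-a_i^2\big(W_t^2-W_{t_i}^2,\;W_t^1-W_{t_i}^1\big).
\]
It follows that
\[
\int_{t_i}^{t_{i+1}}|\beta_t|^2\dd t\ge h^4a_i^4\,\vartheta_i\ge\eps^2l_i\vartheta_i,\qquad
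\vartheta_i:=h^{-4}\min_{y\in\Rb^2}\int_{t_i}^{t_{i+1}}|W_t'-W_{t_i}'-y|^2\dd t.
\]
By \eqref{event}, $\sum_{i<k}l_i\vartheta_i\le Nc_0^2=:1/\lambda$ on $\varOmega_0$.

Under $\Qb$, the variable $\vartheta_i$ is positive and independent of $\mathcal F_{t_i}$, and its law depends neither on $i$ nor on $h$. Its Laplace transform $\mathcal L$ thus decreases to zero. H\"older's inequality gives $\mathcal L(s)\mathcal L(s')\le\mathcal L(s+s')$. Since $l_i$ is $\mathcal F_{t_i}$-measurable, successive conditioning yields
\[
1=\Eb^{\Qb}\prod_{i<k}\frac{e^{-\lambda l_i\vartheta_i}}{\mathcal L(\lambda l_i)}
\ge\frac{\Qb(\varOmega_0)}{e\,\mathcal L(\lambda/200)}\ge\frac1{2e\,\mathcal L(\lambda/200)}.
\]
This is impossible for small $c_0$, because $\lambda\to\infty$ as $c_0\to0$.
\end{proof}

Restricting the controls can only increase $V_h$. Lemma \ref{l:value}, with $r$ equal to a large multiple of $M_h$, therefore gives a statement about compact control sets.

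\begin{crllr}\label{c:compact}
Under the assumptions of Theorem \ref{t:lower}, let $\omega(r)=r^{p-2}$ for $r\ge1$. A constant $C$ exists with the following property. If the controls in both the continuous and the discrete problem are restricted to a ball $\{|v|\le r_0\}$ with $r_0\ge Ch^{-1/(3-p)}$, then the optimal values at $0$ differ by at least $\frac12c_0h^{(2-p)/(3-p)}$.
\end{crllr}

For $g(z)=\kappa|z|$, each of these restricted problems satisfies the assumptions of \cite{RY}, with a constant depending on $r_0$. For them, no bound of order better than $h^{1/2}=\Delta^{1/4}$ holds with a constant independent of $r_0$.

\section{The Mollifier and the Terminal Layer}\label{s:layer}

We return to the general problem. From now on Assumptions \ref{a:g} and \ref{a:data} are in force, and $h$ is below a threshold depending only on $(K,T,n,d,\omega)$.

Let $\varphi$ be the probability density on $\Rb^n$ proportional to $\exp(-\sqrt{1+|x|^2})$, and let $\varphi_r(x)=r^{-n}\varphi(x/r)$. With a pair $(a,S)\in\Rb\times\Rb^{n\times d}$ we associate a generator and its transition operator:
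\begin{equation}\label{AP}
\Ac\phi=a\phi+\tfrac12\tr\big(SS^\top\Dc^2\phi\big),\qquad \Pc\phi(x)=e^a\,\Eb\,\phi(x+S\varXi).
\end{equation}
The next lemma converts inequalities for $\Pc$ into inequalities for $\Ac$, with no remainder.

\begin{lmm}\label{l:kernel}
Constants $\vartheta_0>0$ and $N$, depending only on $(n,d)$, exist such that the following holds. Let $\tilde\varphi(x)=\varphi_r(x)e^{\eta\cdot x}$ with $|\eta|\le1/r$, and let $\vartheta:=|a|+|S|^2/r^2\le\vartheta_0$. Then a smooth function $\psi\ge0$ exists such that
\begin{gather*}
\Pc\psi-\psi=\Ac\tilde\varphi,\\
|\Dc^j(\psi-\tilde\varphi)|+|\Dc^j\Ac\tilde\varphi|\le N\vartheta r^{-j}\tilde\varphi,\qquad j=0,1,2.
\end{gather*}
If $a=0$ and $\eta=0$, then $\int\psi\dd x=1$.
\end{lmm}
\begin{proof}
By scaling we may take $r=1$, and we assume $\vartheta\le1/16$. The function $\ln\tilde\varphi$ is $2$-Lipschitz, and its derivatives of each positive order are bounded. Hence
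\begin{equation}\label{harnack}
|\Dc^j\tilde\varphi(x+Sy)|\le N_j\,e^{|y|/2}\tilde\varphi(x),\qquad y\in\Rb^d,\ j\ge0.
\end{equation}
This already gives the bound on $\Dc^j\Ac\tilde\varphi$.

The function $B(s)=se^s/(e^s-1)$ is holomorphic outside $2\pi i\mathbb Z\setminus\{0\}$, and $B(0)=1$. For $\zeta\in\mathbb C^d$ with $|\operatorname{Im}\zeta|\le1$, put $s(\zeta)=a-\frac12\sum_j\zeta_j^2$. If $|\operatorname{Re}\zeta|\le3$, then $|\operatorname{Im}s|\le3$; otherwise $\operatorname{Re}s\le-3$. Thus $B(s(\zeta))$ is holomorphic near this tube, and is bounded on it by $N(1+|\zeta|^2)e^{-|\operatorname{Re}\zeta|^2/2}$. Shifting the contour in the inversion formula, we see that $B(s(\cdot))$ is the Fourier transform of a real even function $\nu$ on $\Rb^d$, with
\[
|\nu(y)|\le Ne^{-|y|},\qquad \int\nu\dd y=B(a),\qquad |B(a)-1|\le N|a|.
\]
We define
\[
\psi(x)=\int_{\Rb^d}\tilde\varphi(x+Sy)\nu(y)\dd y-\Ac\tilde\varphi(x).
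\]
Expand $\Dc^j\tilde\varphi(x+Sy)$ around $y=0$. The linear term integrates to zero, and by \eqref{harnack} the remainder is at most $N|S|^2|y|^2e^{|y|/2}\tilde\varphi(x)$. This proves the bound on $\Dc^j(\psi-\tilde\varphi)$, and hence $\psi\ge0$ for small $\vartheta_0$. The value of $\int\psi\dd x$ follows from the formula.

Let $\mathsf n$ be the density of $\varXi$, let $\delta_0$ be the Dirac measure on $\Rb^d$, and put $\mathsf a=(a+\frac12\sum_j\partial_j^2)\delta_0$. The identity $(e^s-1)(B(s)-s)=s$ is the Fourier transform of
\[
(e^a\mathsf n-\delta_0)*(\nu-\mathsf a)=\mathsf a.
\]
Away from the origin, every term of the expanded product is a function bounded by $Ne^{-|y|}$. By \eqref{harnack} and dominated convergence, we can apply this identity to $y\mapsto\tilde\varphi(x+Sy)$. The result is $\Pc\psi-\psi=\Ac\tilde\varphi$.
\end{proof}

Just before the horizon, large volatility can replace $\varPhi$ with a smaller function. This effect is well known in singular control; see \cite{Pham}. Let $\mathcal W$ be the set of functions $w\le\varPhi$ of class $\mathcal C^2_{\rm b}(\Rb^n)$ such that
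\[
|v|^2+\tfrac12\tr\big(vv^\top\Dc^2w\big)\ge0\quad\text{for all } v\in\varLambda.
\]
We put $\widehat\varPhi=\sup_{w\in\mathcal W}w\ge-K$; a countable subfamily has the same supremum. We approximate $\widehat\varPhi$ by a Gaussian analog of the lamination scheme of Kohn and Strang \cite{KS}:
\[
\phi_0=\varPhi,\qquad \phi_{k+1}(x)=\min_{v\in\varLambda}\big\{|v|^2+\Eb\,\phi_k(x+v\varXi)\big\}.
\]
The functions $\phi_k$ decrease with $k$, are bounded by $K$, and are $K$-Lipschitz. The minimizers satisfy $|v|^2\le2K$.

\begin{lmm}\label{l:laminate}
For $k\ge1$ we have $0\le\phi_k-\widehat\varPhi\le Nk^{-1/2}$. In particular, $\widehat\varPhi$ is $K$-Lipschitz.
\end{lmm}
\begin{proof}
It\^o's formula and induction give $w\le\phi_k$ for all $w\in\mathcal W$. Let $e_k=\sup(\phi_k-\widehat\varPhi)\le2K$ and $\phi=\frac1k\sum_{j=k}^{2k-1}\phi_j$. For every $v\in\varLambda$,
\[
|v|^2+\Eb\,\phi(x+v\varXi)-\phi(x)\ge\frac{\phi_{2k}(x)-\phi_k(x)}k\ge-\frac{e_k}k.
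\]
Let $w=\phi*\varphi_r$. For $v\in\varLambda$ with $|v|^2=\vartheta_0r^2$, we convolve the last inequality with the density $\psi$ given by Lemma \ref{l:kernel} for the pair $(0,v)$ and $\eta=0$. We obtain
\[
\tfrac12\tr\big(vv^\top\Dc^2w\big)\ge-(1+\delta)|v|^2,\qquad \delta=\frac{e_k}{k\vartheta_0r^2}.
\]
By homogeneity, this holds for all $v\in\varLambda$. Since $|w/(1+\delta)-\phi|\le Nr+K\delta$ and $\phi_{2k}\le\phi\le\varPhi$, the function $w/(1+\delta)-Nr-K\delta$ belongs to $\mathcal W$, and $e_{2k}\le2Nr+2K\delta$. The choice $r^2=4K/(k\vartheta_0)$ gives
\[
e_{2k}\le Nk^{-1/2}+\tfrac12e_k.
\]
Thus $\sqrt k\,e_k\le N$ along the powers of two. The assertion follows because $e_k$ is nonincreasing.
\end{proof}

We now put
\[
m=\lceil\eps^{-2}\rceil,\qquad \ell=mh^2,\qquad T'=T-2\ell.
\]
Then $M^{-2}\le\ell\le2M^{-2}\le2\eps^2$, and $T'>0$ for small $h$.

\begin{lmm}\label{l:layer}
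The following estimates hold.
\begin{itemize}
\item[\rm(i)] For every bounded control and $t\in[T',T]$, the solution of \eqref{bsde} satisfies $Y_t\ge\widehat\varPhi(X_t)-N\eps$.
\item[\rm(ii)] $|f_{J-k}-\widehat\varPhi|\le N\eps$ for $m\le k\le2m$.
\item[\rm(iii)] $|f_{i+k}-f_i|\le N\eps$ for $0\le i\le J-2m$ and $0\le k\le m$.
\end{itemize}
\end{lmm}
\begin{proof}
(i) Choose a Borel function $\gamma(s)\in\partial g(s,0)$, and let $\Qb$ and $W^{\Qb}$ be the corresponding Girsanov measure and Brownian motion. Put $a=\Eb_t^{\Qb}\int_t^T|v_s|^2\dd s$. Since $g(s,z)\ge\gamma(s)\cdot z$,
\[
Y_t\ge a+\Eb_t^{\Qb}\varPhi(X_T)-2K\ell.
\]
On $\{a>2K\}$ the right hand side is at least $K-2K\ell$, which is enough. On $\{a\le2K\}$, the variable $\widetilde X=X_t+\int_t^Tv\dd W^{\Qb}$ satisfies
\[
\Eb_t^{\Qb}|X_T-\widetilde X|\le N\big(\sqrt\ell+\sqrt{\ell a}\big)\le N\eps.
\]
It\^o's formula gives $a+\Eb_t^{\Qb}\varPhi(\widetilde X)\ge w(X_t)$ for every $w\in\mathcal W$, and (i) follows.

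(ii) The argument for (i) does not depend on the initial time, so it gives the lower bound on $f_{J-k}$. For the upper bound, start from $x$ at time $t=t_{J-k}$, fix $\alpha$, and put $\widetilde X_s=x+\int_t^sv\dd W$. When $j$ steps remain, let $hv$ be a Borel minimizer in the definition of $\phi_j$, evaluated at the current $\widetilde X$. Then
\[
\Eb\Big[\int_t^T|v_s|^2\dd s+\varPhi(\widetilde X_T)\Big]=\phi_k(x),\qquad \Eb_s\int_s^T|v_{s'}|^2\dd s'\le4K,\quad s\in[t,T].
\]
As above, $\Eb|X_T-\widetilde X_T|\le N\eps$. By Lemma \ref{l:laminate}, the cost $\xi$ of this control satisfies $\Eb\xi\le\widehat\varPhi(x)+N\eps$. By \eqref{Khas}, $\Eb e^{|\xi|/(8K)}\le N$. We use \eqref{g-bounds} with $r=M$, and Lemma \ref{l:entropic} with $z=0$ and $\lambda=2K\eps$:
\[
f_{J-k}(x)\le2\ell K\eps M^2+\frac1\lambda\ln\Eb e^{\lambda\xi}\le4K\eps+\Eb\xi+\lambda\,\Eb\big[\xi^2e^{\lambda|\xi|}\big]\le\widehat\varPhi(x)+N\eps.
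\]

(iii) Let $j=J-2m$. By (ii) and nonexpansiveness, $f_i$ is within $N\eps$ of $\Tc_{i,j}\widehat\varPhi$, and $f_{i+k}$ is within $N\eps$ of $\Tc_{i+k,j+k}\widehat\varPhi$. By Lemma \ref{l:stab}, these two functions differ by at most $N\sqrt\ell\le N\eps$.
\end{proof}

\section{Exponential Mollification of the Value Function}\label{s:moll}

In place of Krylov's perturbation of the coefficients we use a sup-convolution, a standard device of viscosity theory \cite{CIL}. With $\varPi(y)=2L\sqrt{|y|^2+\eps^2}$, let
\[
\bar f_j(x)=\max_y\big\{f_j(y)-\varPi(y-x)\big\}.
\]
This function is $L$-Lipschitz, $|\bar f_j-f_j|\le2L\eps$, and every maximizer satisfies $|y-x|\le2\eps$. We set $\lambda=1/(4L\eps)$ and define, for $t\in[0,T']$,
\[
F(t,x)=\frac1\ell\int_t^{t+\ell}\exp\big(\lambda\bar f_{\lfloor s/h^2\rfloor}(x)\big)\dd s,\qquad
\widehat V(t,x)=\frac1\lambda\ln\big[F(t,\cdot)*\varphi_\eps\big](x).
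\]
On each $[t_i,t_{i+1}]\subset[0,T']$ the function $F$ is affine in $t$, with the slope $(e^{\lambda\bar f_{i+m}}-e^{\lambda\bar f_i})/\ell$. By Lemma \ref{l:layer}(iii), we have there $N^{-1}e^{\lambda f_i}\le F\le Ne^{\lambda f_i}$ and $|\partial_tF|\le NF/\ell$. Consequently, for $s,t\in[t_i,t_{i+1}]$,
\begin{equation}\label{F}
|F(s,x)-F(t,x)|\le N\eps^2F(t,x),\qquad F(t,x)\le e^{|x-y|/(4\eps)}F(t,y).
\end{equation}
It follows that $\widehat V$ is continuous, is smooth on each such time interval, has bounded $\Dc^2\widehat V$, and satisfies
\begin{equation}\label{Vhat}
|\widehat V(t,\cdot)-f_i|\le N\eps,\qquad |\Dc\widehat V|\le L,\qquad |\partial_t\widehat V|\le N\eps M^2.
\end{equation}

For the next two lemmas we fix $t\in(t_i,t_{i+1})\subset[0,T']$, a point $x_0$, a control value $u=(\alpha,v)$, and a matrix $S\in\Rb^{n\times d}$, such that
\[
\mu:=1+|v|\le M,\qquad \delta:=|S-\varSigma(t,x_0,u)|\le2K.
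\]
We abbreviate
\begin{gather*}
q=\Dc\widehat V(t,x_0),\qquad \beta=b(t,x_0,u),\qquad z=S^\top q,\qquad E=\mu^2+\delta^2/\eps^2,\\
H=\beta\cdot q+c(t,x_0,u)+|v|^2+g(t,z),\qquad \varrho(x)=1+|x-x_0|^2/\eps^2.
\end{gather*}
Then $|\beta|+|S|+|z|\le N\mu$ and $|H|\le N\mu^2$. The operators $\Ac$ and $\Pc$ are those of \eqref{AP} for the pair $(\lambda h^2H,\,hS)$.

\begin{lmm}\label{l:onestep}
Let $G_j(x)=\exp\big(\lambda[\bar f_j(x)-q\cdot(x-x_0)]\big)$. For $i\le j<i+m$ and all $x\in\Rb^n$,
\[
\big(1-Nh^2E\varrho(x)\big)G_j(x)\le(\Pc G_{j+1})(x+h^2\beta).
\]
\end{lmm}
\begin{proof}
Let $y$ be a maximizer for $\bar f_j(x)$. Let $X$ start from $y$ at time $t_j$ under the constant control $u$, and put
\[
\widetilde X_s=x+\beta(s-t_j)+S(W_s-W_{t_j}).
\]
For $s\in[t_j,t_{j+1}]$ we have $|s-t|\le2\eps^2$. Since $r\omega(r)\le1+r$, Assumption \ref{a:g} gives, for small $h$,
\begin{align*}
g(s,z')&\le g(t,z)+N\eps\mu^2+K\big(1+|z|+|z'-z|\big)|z'-z|\\
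&\le g(t,z)+N\eps\mu^2+\tfrac\lambda4|z'-z|^2.
\end{align*}
We apply Lemma \ref{l:entropic}, with $\lambda/2$ in place of $\lambda$, to the right hand side of $f_j(y)\le\Tc_j^uf_{j+1}(y)$. In the exponent we use
\begin{gather*}
f_{j+1}(X_{t_{j+1}})\le\bar f_{j+1}(\widetilde X_{t_{j+1}})+\varPi(X_{t_{j+1}}-\widetilde X_{t_{j+1}}),\\
z\cdot(W_{t_{j+1}}-W_{t_j})=q\cdot(\widetilde X_{t_{j+1}}-x)-h^2\beta\cdot q.
\end{gather*}
The Cauchy--Schwarz inequality then yields
\begin{equation}\label{CS}
G_j(x)\le e^{Nh^2\mu^2}\;\Eb e^{\lambda\varTheta}\;(\Pc G_{j+1})(x+h^2\beta),
\end{equation}
where
\[
\varTheta=\varPi(X_{t_{j+1}}-\widetilde X_{t_{j+1}})-\varPi(y-x)+\int_{t_j}^{t_{j+1}}\big[c(s,X_s,u)-c(t,x_0,u)\big]\dd s.
\]

Put $r_s=1+(\delta+|X_s-x_0|)/\eps$. The last integrand, and the drift and the volatility of $X-\widetilde X$, are bounded by $N\eps r_s$. Also $|\Dc\varPi|\le2L$ and $|\Dc^2\varPi|\le N/\eps$. By It\^o's formula,
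\[
\lambda\varTheta=\int_{t_j}^{t_{j+1}}a_s\dd W_s+\int_{t_j}^{t_{j+1}}a_s'\dd s,\qquad |a_s|^2+|a_s'|\le Nr_s^2.
\]
Another use of the Cauchy--Schwarz inequality gives $\Eb e^{\lambda\varTheta}\le\big(\Eb\exp(N\int r_s^2\dd s)\big)^{1/2}$. Here
\[
r_s^2\le N\big(E\varrho(x)+X^*\big),\qquad X^*=\eps^{-2}\sup_{t_j\le s\le t_{j+1}}|X_s-y|^2.
\]
The coefficients of $X$ are bounded by $N\mu$, and $\mu h\le\eps$. The exponential martingale inequality therefore gives $\Eb e^{X^*/N}\le N$. For small $h$, Jensen's inequality now yields $\Eb e^{\lambda\varTheta}\le\exp(Nh^2E\varrho(x))$. We substitute this into \eqref{CS} and use $e^{-a}\ge1-a$.
\end{proof}

\begin{lmm}\label{l:moderate}
A constant $\theta\in(0,1]$, depending only on $(K,T,n,d,\omega)$, exists such that for $\mu\le\theta M$,
\[
\partial_t\widehat V(t,x_0)+\tfrac12\tr\big(SS^\top\Dc^2\widehat V(t,x_0)\big)+H\ge-N\big(\eps\mu^2+\delta^2/\eps\big).
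\]
\end{lmm}
\begin{proof}
Let $G^-$, $G$, and $G^+$ be the functions $F(t_i,\cdot)$, $F(t,\cdot)$, and $F(t_{i+1},\cdot)$, each multiplied by $e^{-\lambda q\cdot(x-x_0)}$. Averaging Lemma \ref{l:onestep} over $j$, we get
\begin{equation}\label{averaged}
\big(1-Nh^2E\varrho(x)\big)G^-(x)\le(\Pc G^+)(x+h^2\beta).
\end{equation}
Let $\tilde\varphi(x)=\varphi_\eps(x-x_0)e^{\lambda q\cdot(x-x_0)}$. We have $|\lambda q|\le1/(4\eps)$ and
\[
|\lambda h^2H|+|hS|^2/\eps^2\le N\mu^2/M^2\le N\theta^2.
\]
We fix $\theta$ so that the last number is at most $\vartheta_0$. Lemma \ref{l:kernel}, translated to $x_0$, provides $\psi\ge0$ with $\Pc\psi=\psi+\Ac\tilde\varphi$ and
\begin{equation}\label{psi}
|\Dc^j(\psi-\tilde\varphi)|+|\Dc^j\Ac\tilde\varphi|\le N\frac{\mu^2}{M^2}\,\eps^{-j}\tilde\varphi,\qquad j=0,1,2.
\end{equation}
Since $|h^2\beta|\le K\eps$ and $|\Dc^j\tilde\varphi|\le N\eps^{-j}\tilde\varphi$, Taylor's formula gives
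\[
\big|(\Pc\psi)(\cdot-h^2\beta)-\psi-\Ac\tilde\varphi+h^2\beta\cdot\Dc\tilde\varphi\big|
\le Nh^2\mu^2\Big(\frac\mu{\eps M^2}+\frac{h^2}{\eps^2}\Big)\tilde\varphi\le Nh^2\mu^2\tilde\varphi,
\]
where we used $\mu\le M$ and \eqref{scales}.

Put $I=\int G\tilde\varphi\dd x=e^{\lambda\widehat V(t,x_0)}$. By \eqref{F}, $\int\varrho\,G^\pm\tilde\varphi\dd x\le NI$. We multiply \eqref{averaged} by $\psi$, integrate, and move the symmetric operator $\Pc$ and the shift onto $\psi$. This gives
\[
\int(G^+-G^-)\psi\dd x+\int G^+\big(\Ac\tilde\varphi-h^2\beta\cdot\Dc\tilde\varphi\big)\dd x\ge-Nh^2EI.
\]
By \eqref{F}, $|G^\pm-G|\le N\eps^2G$. In view of \eqref{psi}, replacing $\psi$ with $\tilde\varphi$ in the first integral, and $G^+$ with $G$ in the second, costs at most
\[
N\big(\eps^2\mu^2/M^2+\eps h^2\mu\big)I\le Nh^2\mu^2I.
\]
Hence
\begin{equation}\label{tested}
\int(G^+-G^-)\tilde\varphi\dd x+\int G\big(\Ac\tilde\varphi-h^2\beta\cdot\Dc\tilde\varphi\big)\dd x\ge-Nh^2EI.
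\end{equation}
As $F$ is affine in time, the first integral equals $h^2\lambda I\,\partial_t\widehat V(t,x_0)$. Differentiating the identity
\[
\int G(x)\tilde\varphi(x-y)\dd x=\exp\big(\lambda[\widehat V(t,x_0+y)-q\cdot y]\big)
\]
at $y=0$, we find that $\int G\,\Dc\tilde\varphi\dd x=0$ and $\int G\,\Dc^2\tilde\varphi\dd x=\lambda I\,\Dc^2\widehat V(t,x_0)$. It remains to divide \eqref{tested} by $h^2\lambda I$.
\end{proof}

\section{The Exact Accuracy of the Approximation}\label{s:acc}

For $u=(\alpha,v)\in U$, with the coefficients evaluated at $(t,x,u)$, we write
\[
\Hc^uw=\partial_tw+\tfrac12\tr\big(\varSigma\varSigma^\top\Dc^2w\big)+b\cdot\Dc w+c+|v|^2+g\big(t,\varSigma^\top\Dc w\big).
\]
The cone property extends Lemma \ref{l:moderate} to controls of any size.

\begin{lmm}\label{l:all}
For all $u\in U$, $x\in\Rb^n$, and $t\in[0,T']$ outside the grid,
\[
\Hc^u\widehat V(t,x)\ge-N\eps\big(1+|v|^2\big).
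\]
\end{lmm}
\begin{proof}
If $1+|v|\le\theta M$, this is Lemma \ref{l:moderate} with $S=\varSigma(t,x,u)$. Otherwise, choose $s\in(0,1)$ with $1+s|v|=\theta M$. For small $h$ this is possible, and $s|v|\ge\theta M/2$. We apply Lemma \ref{l:moderate} to the control $u'=(\alpha,sv)$ and the matrix $S=s\varSigma(t,x,u)$, for which
\[
\delta=|s\sigma(t,x,u)-\sigma(t,x,u')|\le2K.
\]
By \eqref{scales}, $1/\eps\le M\le\eps M^2$. By \eqref{Vhat}, and by \eqref{g-bounds} with $r=M$, the terms $\partial_t\widehat V$, $\beta\cdot q$, $c$, and $g(t,z)$ in that lemma are at most $N\eps M^2$. We conclude that
\[
\tfrac12\tr\big(\varSigma\varSigma^\top\Dc^2\widehat V\big)+|v|^2\ge-N\eps M^2/s^2\ge-N\eps|v|^2.
\]
By \eqref{Vhat} and the first inequality in \eqref{g-bounds}, the other terms of $\Hc^u\widehat V$ add up to at least $-N\eps M^2-N(1+|v|)$. This is at least $-N\eps|v|^2$, because $|v|\ge\theta M/2$ and $\eps M\ge1$.
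\end{proof}

We can now show that the example of \S\ref{s:example} is a worst case.

\begin{thrm}\label{t:main}
Let $\omega$ be a growth profile. Under Assumptions \ref{a:g} and \ref{a:data}, for all $x\in\Rb^n$ and all $h\in(0,1]$ with integer $T/h^2$,
\[
0\le V_h(x)-V(x)\le N\eps_h,
\]
where $N$ depends only on $(K,T,n,d,\omega)$. Conversely, some problem satisfying these assumptions, with $n=d=4$, $T=1$, and smooth $b,\sigma,c,\varPhi$, has $V_h(0)-V(0)\ge c_0\eps_h$ for all $h^2=1/J$, $J\ge3$, with a constant $c_0>0$.
\end{thrm}
\begin{proof}
Clearly $V\le V_h$. Both functions are bounded by $K(1+T)$, and $\eps_h\ge\sqrt h$. It is thus enough to prove the upper bound for small $h$.

\emph{Step 1: An error independent of the control.} Let $N_1$ be the constant of Lemma \ref{l:all}. Put $\delta=2N_1\eps\le1$ and $w=(1-\delta)\widehat V$. With $z=\varSigma^\top\Dc\widehat V$,
\[
\Hc^uw=(1-\delta)\Hc^u\widehat V+\delta\big(c+|v|^2\big)+g\big(t,(1-\delta)z\big)-(1-\delta)g(t,z).
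\]
We have $|z|\le L(K+|v|)$. By Assumption \ref{a:g}, and by \eqref{g-bounds} with a large constant $r$,
\[
\big|g\big(t,(1-\delta)z\big)-(1-\delta)g(t,z)\big|\le2K\delta|z|^2\omega(|z|)\le\delta\big(\tfrac12|v|^2+N\big).
\]
Consequently, $\Hc^uw\ge-N_2\eps$ for all $u\in U$, with a constant $N_2$.

\emph{Step 2: Comparison.} Let $u\in\Uc$. By It\^o's formula and Step 1, the process
\[
\bar Y_t=w(t,X_t)+\int_0^t\big[c(s,X_s,u_s)+|v_s|^2\big]\dd s+N_2\eps t,\qquad t\in[0,T'],
\]
satisfies $-\dd\bar Y=\bar g\dd t-\bar Z\dd W$, with bounded $\bar Y$ and $\bar Z$, and with $\bar g_t\le g(t,\bar Z_t)$. Hence $w(0,x)\le\rho^g_{0,T'}[\bar Y_{T'}]$. By \eqref{Vhat} and Lemma \ref{l:layer},
\[
V_h(x)\le w(0,x)+N\eps,\qquad w(T',X_{T'})\le\widehat\varPhi(X_{T'})+N\eps\le Y_{T'}+N\eps.
\]
Monotonicity and time consistency now give
\[
V_h(x)\le\rho^g_{0,T'}\Big[\int_0^{T'}\big[c(s,X_s,u_s)+|v_s|^2\big]\dd s+Y_{T'}\Big]+N\eps=V^u(x)+N\eps.
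\]
The constant does not depend on $u$, and the upper bound follows.

\emph{Step 3: Optimality.} Take $g(z)=\int_0^{|z|}r\omega(r)\dd r$. Since $r\omega(r)$ is nondecreasing, this driver satisfies Assumption \ref{a:g}. Since $\omega$ is nonincreasing, $g(z)\ge\frac12|z|^2\omega(|z|)$. Theorem \ref{t:lower} therefore applies to the system \eqref{example}.
\end{proof}

Finally, we apply Theorems \ref{t:lower} and \ref{t:main} to the two profiles mentioned after \eqref{scales}.

\begin{crllr}
Let $\Delta=1/J$ with $J\ge3$, and consider the problem of \S\ref{s:example}.
\begin{itemize}
\item[\rm(i)] If $g(z)=\kappa(|z|+|z|^p)$, with $\kappa>0$ and $1\le p<2$, then $V_h(0)-V(0)$ lies between two positive multiples of $\Delta^{(2-p)/(6-2p)}$. The order is $1/4$ in the coherent case $p=1$, and it is below $1/6$ exactly when $p>3/2$.
\item[\rm(ii)] If $g(z)=\int_0^{|z|}r\omega(r)\dd r$, with $\omega(r)=1/(1+\ln r)$ for $r\ge1$, then $V_h(0)-V(0)$ lies between two positive multiples of $1/\ln(1/\Delta)$.
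\end{itemize}
\end{crllr}

\begin{thebibliography}{99}

\bibitem{AP}
P.~Artzner, F.~Delbaen, J.-M. Eber, and D.~Heath.
Coherent measures of risk.
\emph{Mathematical Finance}, 9:203--228, 1999.

\bibitem{BJ}
G.~Barles and E.~R. Jakobsen.
Error bounds for monotone approximation schemes for parabolic Hamilton--Jacobi--Bellman equations.
\emph{Mathematics of Computation}, 76:1861--1893, 2007.

\bibitem{BE}
P.~Barrieu and N.~El~Karoui.
Pricing, hedging and optimally designing derivatives via minimization of risk measures.
In \emph{Indifference Pricing}. Princeton University Press, 2009.

\bibitem{BNP}
C.~B\'en\'ezet, C.~Nefzaoui-Blanchard, and S.~Pulido.
Error analysis for the numerical approximation of the quantile hedging problem.
arXiv:2611.26673, 2026.

\bibitem{BKL}
D.~Bertsimas, L.~Kogan, and A.~W. Lo.
When is time continuous?
\emph{Journal of Financial Economics}, 55:173--204, 2000.

\bibitem{CHMP}
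F.~Coquet, Y.~Hu, J.~M\'emin, and S.~Peng.
Filtration-consistent nonlinear expectations and related $g$-expectations.
\emph{Probability Theory and Related Fields}, 123:1--27, 2002.

\bibitem{CIL}
M.~G. Crandall, H.~Ishii, and P.-L. Lions.
User's guide to viscosity solutions of second order partial differential equations.
\emph{Bulletin of the American Mathematical Society}, 27:1--67, 1992.

\bibitem{DPR}
F.~Delbaen, S.~Peng, and E.~Rosazza~Gianin.
Representation of the penalty term of dynamic concave utilities.
\emph{Finance and Stochastics}, 14:449--472, 2010.

\bibitem{FS}
H.~F\"ollmer and A.~Schied.
Convex measures of risk and trading constraints.
\emph{Finance and Stochastics}, 6:429--447, 2002.

\bibitem{HIM}
Y.~Hu, P.~Imkeller, and M.~M\"uller.
Utility maximization in incomplete markets.
\emph{Annals of Applied Probability}, 15:1691--1712, 2005.

\bibitem{JPR}
E.~R. Jakobsen, A.~Picarelli, and C.~Reisinger.
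Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems.
\emph{Electronic Communications in Probability}, 24, 2019. arXiv:1901.01193.

\bibitem{Kaz}
N.~Kazamaki.
\emph{Continuous Exponential Martingales and BMO}.
Lecture Notes in Mathematics 1579. Springer, 1994.

\bibitem{Kob}
M.~Kobylanski.
Backward stochastic differential equations and partial differential equations with quadratic growth.
\emph{Annals of Probability}, 28:558--602, 2000.

\bibitem{KS}
R.~V. Kohn and G.~Strang.
Optimal design and relaxation of variational problems, II.
\emph{Communications on Pure and Applied Mathematics}, 39:139--182, 1986.

\bibitem{Kry}
N.~V. Krylov.
Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies.
\emph{Electronic Journal of Probability}, 4:1--19, 1999.

\bibitem{Peng}
S.~Peng.
Backward SDE and related $g$-expectation.
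In \emph{Backward Stochastic Differential Equations}, Pitman Research Notes in Mathematics 364, pages 141--159, 1997.

\bibitem{Pham}
H.~Pham.
On some recent aspects of stochastic control and their applications.
\emph{Probability Surveys}, 2:506--549, 2005.

\bibitem{RSZ}
C.~Reisinger, W.~Stockinger, and Y.~Zhang.
Optimal regularity of extended mean field controls and their piecewise constant approximation.
arXiv:2009.08175, 2020.

\bibitem{RY}
A.~Ruszczy\'nski and J.~Yao.
Discrete-time approximation of risk-averse control problems for diffusion processes.
arXiv:1508.05316, 2015.

\end{thebibliography}
\end{document}
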